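# Exact Asymptotics of $L_p$ Errors in Density Ratio Estimation via $f$-Divergence Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Density ratios are commonly estimated by minimizing an $f$-divergence loss over functions with a prescribed Lipschitz constant $K$. We determine the error of this estimator at a fixed pair of smooth distributions on $[0,1]^d$, $d\ge4$. For $2<p<\infty$ and almost every $K$, the $L_p$ error multiplied by $N^{(p+1)/(2pd)}$ converges to a deterministic constant. The constant is an integral over the boundary of the support, and it is positive unless the normal derivative of the ratio vanishes identically. When it is positive, the root mean squared error has order $N^{-3/(4d)}$ up to logarithms. The constant does not depend on $f$, so all smooth $f$-divergence losses are equivalent to first order. The proof shows that fitting the sampling noise acts as a deterministic gradient penalty, around which the estimator fluctuates by only $N^{-1/d}$, up to logarithms.

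## 1 Introduction

Density ratio estimation (DRE) recovers $r=dQ/dP$ from samples of $P$ and $Q$. A standard method minimizes the loss obtained from the variational representation of an $f$-divergence (Nguyen et al., 2010).

Kitazawa (2025) raised two questions about this method that minimax theory leaves open. How large is the $L_p$ error for the *actual* density ratio? Do different $f$-divergence losses give statistically equivalent errors? That paper derives bounds of order $N^{-1/d}$ for Lipschitz estimators. It models an early-stopped estimator as lying within $O_p(N^{-1/2})$ of a function that equals the true ratio at the sample points. The minimizer of the empirical loss is not analyzed there.

We answer both questions for that minimizer. A Lipschitz estimator lowers its loss by oscillating between neighboring sample points, and it has more room to do so where its mean slope is small. It therefore behaves as if its gradient were penalized with strength $N^{-1/d}$. The penalty flattens the estimator in a layer of width $N^{-1/(2d)}$ along the boundary, and this layer determines the error.

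Our contributions are: (1) the exact asymptotic $L_p$ error at a fixed smooth ratio for $p>2$, the exact exponent for $p=2$, and a lower bound for every $p>1$; (2) a proof that estimators from different losses are much closer to each other than to the truth; (3) a variance bound of order $N^{-2/d}$, up to logarithms, for the least-squares loss.

**Related Work.** The minimax rate for a Lipschitz ratio is $N^{-1/(d+2)}$ (Lin et al., 2023; Holzmann and Meister, 2026). For empirical risk minimization, the entropy method of Birgé and Massart (1993) gives $N^{-1/(2d)}$. In Lipschitz regression, Peng (2026) and Wang (2026) proved that this slower rate is attained in the worst case.

Wang also treats fixed regression functions that oscillate at all scales or saturate the constraint. Our ratios are smooth and lie strictly inside the constraint. The variance bounds of Kur et al. (2023) and Wang (2026) have the minimax order $N^{-2/(d+2)}$. Exact independence of the loss is classical under order constraints (Barlow and Brunk, 1972). Section 4 credits the methods we adapt.

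## 2 Preliminaries: Notation, Setup, and $f$-Divergence Loss Functions

### 2.1 Notation and setup

Let $\Omega=[0,1]^d$ with $d\ge4$ and the Euclidean norm. We observe independent samples of size $N$ from $P$ and $Q$, with empirical measures $P_N$ and $Q_N$. The densities are $\rho$ and $q=r\rho$. The $L_p(P)$ norm is $\|\cdot\|_p$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue $L_2$. Put
$$\varepsilon=N^{-1/d},\qquad \varepsilon_1=\varepsilon\log N,\qquad h=\sqrt\varepsilon .$$

Constants $c,C$ do not depend on $N$. **The symbols $\lesssim$ and $\tilde O$ hide a factor $C(\log N)^C$.** A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

### 2.2 DRE with $f$-divergence loss functions

Fix $0<a<b$ and let $\mathcal F$ be the set of $K$-Lipschitz functions $\Omega\to[a,b]$. The estimator $\hat\phi_f$ is any measurable minimizer over $\mathcal F$ of
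$$\mathcal L_f(\phi)=-\int f'(\phi)\,dQ_N+\int f^*(f'(\phi))\,dP_N .$$
The loss need not be convex, but every minimizer satisfies
$$\int f''(\hat\phi_f)(\hat\phi_f-\psi)\,d(Q_N-\hat\phi_fP_N)\ge0\qquad(\psi\in\mathcal F).\tag{1}$$
For the Pearson (least-squares) loss $f(u)=(u-1)^2$ we write $\hat\phi$. It maximizes
$$H(\phi)=\int\phi\,dQ_N-\tfrac12\int\phi^2\,dP_N .$$

### 2.3 The cell problem

Let $u\in[a,b]$ and $|\zeta|\le1$. Take the unit torus $\mathbb R^d/O\mathbb Z^d$, where $O$ is a uniformly random orthogonal matrix. Let $nP_n$ and $nQ_n$ be independent Poisson processes on it, of intensities $n$ and $un$. Define
$$\sigma_n(u,\zeta)=n^{1/d}\,E\max_v\Big\{\int v\,d(Q_n-uP_n)-\tfrac12\int v^2dP_n\Big\},\tag{2}$$
where $v$ ranges over periodic Lipschitz functions with $|v|\le a/2$ and $|\zeta+\nabla v|\le1$.

Lemma 4.3 shows that $\sigma=\lim_n\sigma_n$ exists for $|\zeta|<1$. It is the gain from fitting noise at ratio $u$ when a slope $\zeta$ has already been used. The function $\sigma$ depends only on $d$.

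## 3 Main Results

**Assumption 3.1 (Distributions).**

- D1. $\rho$ is positive and Lipschitz. The ratio $r$ has Lipschitz constant $L<K$, and $a<r<b$.
- D2. $r\in C^2(\Omega)$.
- D3. $\int_\Omega|\nabla r|^{-1}dx<\infty$.

**Assumption 3.2 (Convex function).** $f\in C^3(0,\infty)$ and $f''>0$.

D1 and Assumption 3.2 are in force throughout. D3 holds if $r$ has no critical points or only nondegenerate ones.

For $x\in\partial\Omega$ with unit normal $\mathbf n$, and $\mu\ge0$, set
$$\Lambda_x(\mu)=\max_{0\le t\le1}\Big\{K\rho^{1-1/d}\Big[\sigma\Big(r,\frac{\nabla r-t(\partial_{\mathbf n}r)\mathbf n}{K}\Big)-\sigma\Big(r,\frac{\nabla r}K\Big)\Big]-\mu t|\partial_{\mathbf n}r|\Big\},$$
with $\rho,r,\nabla r$ evaluated at $x$. For $1<p<\infty$ define
$$\mathcal C_p=\Big(\int_{\partial\Omega}\int_0^\infty\Big(\frac{2\Lambda_x(\mu)}{\rho(x)}\Big)^{(p-1)/2}d\mu\,dS(x)\Big)^{1/p}.$$

**Theorem 3.3 (Error at a fixed ratio).** Assume D2. Then $\mathcal C_p$ is finite, and it is positive unless $\partial_{\mathbf n}r\equiv0$ on $\partial\Omega$.

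**(Lower Bound)** For every $K>L$ and $1<p<\infty$,
$$\liminf_{N\to\infty}N^{\frac{p+1}{2pd}}\,E\|\hat\phi_f-r\|_p\ge\mathcal C_p .$$

**(Exact Limit)** Assume also D3. For Lebesgue-almost every $K>L$, we have $E\|\hat\phi_f-r\|_2^2\lesssim N^{-3/(2d)}$ for every $f$, and for every $f$ and $2<p<\infty$,
$$E\,\Big|N^{\frac{p+1}{2pd}}\|\hat\phi_f-r\|_p-\mathcal C_p\Big|\longrightarrow0.\tag{3}$$
For $p>16(d+1)^3$, (3) holds for every $K>L$ and without D3.

**Theorem 3.4 (Equivalence of losses).** For any two losses $f_1,f_2$, w.o.p.,
$$\|\hat\phi_{f_1}-\hat\phi_{f_2}\|_1\lesssim N^{-1/d},\qquad\|\hat\phi_{f_1}-\hat\phi_{f_2}\|_\infty\lesssim h^{1+1/(d+2)} .$$

**Theorem 3.5 (Fluctuations).** We have $E\|\hat\phi-E\hat\phi\|_2^2\lesssim N^{-2/d}$. For every $f$, $E\|\hat\phi_f-E\hat\phi_f\|_1\lesssim N^{-1/d}$.

Two Gaussians with equal covariance and different means, restricted to $\Omega$, satisfy D2 and D3 and have $\mathcal C_p>0$. For any pair with these properties, the theorems have three consequences.

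- Whenever (3) holds, the ratio of the $L_p$ errors of any two losses tends to one.
- The rate $N^{-1/d}$ bounds the fluctuations of the minimizer, but fails for its $L_p$ error for every $p>1$.
- The error at this single smooth pair is polynomially larger than the Lipschitz minimax rate once $d>2(p+1)/(p-1)$. For the root mean squared error this means $d\ge7$.

## 4 Overview of the Derivations

This section states the intermediate results, which are proved in the Appendix.

We use three models: the original one, its Poisson version, and the cell problem. In the Poisson version, $NP_N$ and $NQ_N$ are independent Poisson processes of intensities $N\rho$ and $Nq$. With $\phi=u+v$, the cell problem is the Pearson problem with $N=n$, $K=1$, $\rho\equiv1$, $r\equiv u$ and range $[u-a/2,u+a/2]$.

In each model the constraint reads $\phi(y)-\phi(x)\le c(z)$, where **$z=y-x$**. On the cube $c(z)=K|z|$, and in the cell $c(z)=|z|-\zeta\cdot z$. All cell estimates are uniform in $O$, $u$ and $|\zeta|\le\kappa_0$, for any fixed $\kappa_0<1$. We write
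$$\nu=Q_N-rP_N,\qquad w=\hat\phi-r,\qquad m=E\hat\phi .$$

### 4.1 Reformulation as a transport problem

**Lemma 4.1.** In each model, w.o.p., the following hold with $h_1=C\sqrt{\varepsilon_1}$.

(a) $\|\hat\phi_f-r\|_\infty\le h_1$.

(b) There is a plan $\pi(dx,dy)$ from $\hat\phi P_N$ to $Q_N$ on whose support $\hat\phi(y)-\hat\phi(x)=c(z)$. On that support $|z|\le C|w(y)-w(x)|\le Ch_1$.

(c) On the cube, $\int_{\{x\in B\}}|z|\,d\pi\lesssim\varepsilon h^d$ for all sets $B$ of diameter at most $Ch_1$.

Part (a) uses the cone perturbation of Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026).

### 4.2 Concentration and the effective penalty

**Proposition 4.2.** In the Poisson and cell models, $E\|\hat\phi-m\|^2\lesssim\varepsilon^2$.

The proof moves the $Q$-sample in two opposite directions and averages the two optimizers, as in Mermin–Wagner arguments (Pfister, 1981). It then compares the resulting curvature bound with concentration of the optimal value, as Dembin et al. (2024) do for random minimal surfaces. Dimension four is also critical for random-field surfaces (Dario et al., 2023).

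The mean flux of the cell problem is $j_n(u,\zeta)=n^{1/d}E\int z\,d\pi$.

**Lemma 4.3.**

(a) $\sigma_n$ is radial and concave in $\zeta$, is $C$-Lipschitz in $u$, and satisfies $0\le\sigma_n\le C$.

(b) The optimizer satisfies $E\|v\|^2+E\int|z|^2d\pi\lesssim n^{-2/d}$. Also $|j_n|\le C$, and up to a negligible error,
$$\sigma_n(u,\zeta')\le\sigma_n(u,\zeta)-j_n(u,\zeta)\cdot(\zeta'-\zeta)\qquad(|\zeta'|\le1).$$

(c) If $|\zeta\pm\beta|\le\kappa_0$, then $\sigma_n(u,\zeta+\beta)+\sigma_n(u,\zeta-\beta)\le2\sigma_n(u,\zeta)-c|\beta|^2$, up to a negligible error.

(d) $\sigma_n$ converges locally uniformly on $[a,b]\times\{|\zeta|<1\}$.

Part (d) is a subadditivity argument of the kind used in random matching (Barthe and Bordenave, 2013).

### 4.3 Gluing cell solutions

From here on we use the Poisson model. The next construction adapts the two-scale expansion of stochastic homogenization (Armstrong et al., 2019) to a hard constraint.

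Let $h^{9/8}\le\tau\le h$, and let $(x_i)$ be a translate of $\tau\mathbb Z^d$. Let $(\chi_i)$ be the partition of unity obtained by normalizing the bumps $\exp\{-1/(d-|x-x_i|^2/\tau^2)_+\}$. Then
$$|\nabla^k\chi_i|\le C\tau^{-k}\ \ (k\le2),\qquad|\nabla\chi_i|\le C\tau^{-1}(\chi_i\log^2N+N^{-1}).\tag{4}$$
Put $B_i=B(x_i,2\sqrt d\,\tau)$ and $s_i^2=\tau^{-d}E\int_{B_i\cap\Omega}(\hat\phi-m)^2$. Let $n$ be the least power of two exceeding $N(4\sqrt d\,\tau)^d\max\rho$.

Fix $L'<K$, and let $R$ be a deterministic $L'$-Lipschitz function with $\|R-r\|_\infty\le Ch$. Let $I$ be a set of indices with $B_i\subset\Omega$. For $i\in I$ choose constants $\rho_i$ and $u_i\in[a,b]$, and a vector $\xi_i$, such that on $B_i$
$$\rho_i\le\rho,\qquad u_i\rho_i\le q,\qquad|\rho-\rho_i|+|r-u_i|\le\omega,\qquad|\nabla R-\xi_i|\le\eta .$$
Here $\omega,\eta=o(1)$ and $\eta\ge h\varepsilon/\tau^2$. The vector $\xi_i$ may be random, independent of everything else. Set $J_i=\varepsilon\rho_i^{1-1/d}E\,j_n(u_i,\xi_i/K)$.

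**Proposition 4.4.** There is a random $\tilde\phi\in\mathcal F$, with $|\tilde\phi-R|\le\tau$ and $\sup_xE(\tilde\phi-R)^2(x)\lesssim\varepsilon^2$, that has the following property.

Let $\theta$ be nondecreasing and 1-Lipschitz with $\theta(0)=0$. Let $F=\sum_iF_i\chi_i$, where $F_i>0$ and $|F_i-F_j|\le\eta F_i$ whenever $B_i$ meets $B_j$. Then
$$E\int F\,\theta(\hat\phi-\tilde\phi)\,d\nu\le\int\theta(m-R)\,\operatorname{div}\Big(\sum_{i\in I}F_i\chi_iJ_i\Big)dx+\tilde O(\mathcal E),$$
where, summing over the $\chi_i$ whose support meets $\Omega$,
$$\mathcal E=\sum_iF_i\tau^d\big[\varepsilon\eta+\varepsilon\mathbf 1_{i\notin I}+(s_i+\varepsilon)(\omega+\varepsilon/\tau)\big].$$

### 4.4 The mean squared error and the boundary layer

We apply Proposition 4.4 once globally and once locally.

**Proposition 4.5.** Under D2 and D3, $E\|w\|^2\lesssim h^3$ for almost every $K>L$.

We do not know whether $\sigma$ has a Lipschitz gradient. Averaging over $K$ replaces this regularity and is the only source of the exceptional set.

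**Proposition 4.6.** Assume D2 and put $\delta_0=1/(16(d+1)^3)$. There are deterministic functions $\Psi=\Psi_N$ such that:

(a) $|\Psi(x)|\le Ch/(1+\operatorname{dist}(x,\partial\Omega)/h)$;

(b) $h^{-1-1/p}\|\Psi\|_p\to\mathcal C_p$ for $1<p<\infty$;

(c) $|m-r-\Psi|\lesssim h^{1+\delta_0}$ outside a set of measure $\lesssim h^{3/2}$.

## 5 Conclusions

At a smooth ratio, the leading $L_p$ error of Lipschitz $f$-divergence minimization is a deterministic boundary bias that is the same for all losses. For $1<p<2$ we have proved only the lower bound, and for $p=2$ the upper bound carries logarithms. We have not removed the exceptional values of $K$, nor treated $d=3$, the maximum norm, or a KL divergence that grows with $N$.

## References

- Armstrong, S., Kuusi, T., Mourrat, J.-C. (2019). *Quantitative Stochastic Homogenization and Large-Scale Regularity.* Springer.
- Barlow, R., Brunk, H. (1972). The isotonic regression problem and its dual. *JASA* 67.
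- Barthe, F., Bordenave, C. (2013). Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV.*
- Birgé, L., Massart, P. (1993). Rates of convergence for minimum contrast estimators. *PTRF* 97.
- Dario, P., Harel, M., Peled, R. (2023). Random-field random surfaces. *PTRF* 186.
- Dembin, B., Elboim, D., Hadas, D., Peled, R. (2024). Minimal surfaces in random environment. Preprint.
- García Trillos, N., Slepčev, D. (2015). On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.* 67.
- Holzmann, H., Meister, A. (2026). Local polynomial density ratio estimation. arXiv:2609.38412.
- Kitazawa, Y. (2025). Bounds on $L_p$ errors in density ratio estimation via $f$-divergence loss functions. *ICLR.* arXiv:2410.01516.
- Kur, G., Putterman, E., Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.
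- Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* AMS.
- Lin, Z., Ding, P., Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica* 91.
- Nguyen, X., Wainwright, M., Jordan, M. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory* 56.
- Peng, J. (2026). Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.
- Pfister, C.-E. (1981). On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.* 79.
- Schmidt-Hieber, J., Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* 30.
- Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

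# Appendix

Section A collects the tools and Section B contains the proofs. All variables below have second moments at most polynomial in $N$, so we omit the contribution of negligible events to expectations.

## A Tools

**T1 (Matching).** Consider a density on the cube that is bounded above and below, with $d\ge3$. For each $A$, its $\infty$-transport distance to the empirical measure is at most $C_A(\log N/N)^{1/d}$ with probability $1-O(N^{-A})$ (García Trillos and Slepčev, 2015, Theorem 1.1). Poisson sample sizes are $N+\tilde O(\sqrt N)$ w.o.p. Hence, w.o.p., for $M\in\{P,Q\}$ and all Lipschitz $g$,
$$\Big|\int g\,d(M_N-M)\Big|\le C\varepsilon_1\int\Big(|g(x)|+\sup_{B(x,\varepsilon_1)}|\nabla g|\Big)dx .$$
On the same event, balls of radius $t\in[C\varepsilon_1,1]$ have $M_N$-mass of order $t^d$. For $C$-Lipschitz $g$, empirical and Lebesgue $L_1$ or $L_2$ norms bound each other, up to constants and an additive $C\varepsilon_1$. Locally, $\int_Ag^2dM_N\le C\int_{A^+}(g^2+\varepsilon_1^2)dx$, where $A^+$ is the $\varepsilon_1$-neighborhood of $A$.

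**T2 (Peaks).** Let $B$ be a cube with side of order $h_1$, let $g$ be $C$-Lipschitz, and put $g_B=\max_B|g|$. Suppose $C\varepsilon_1\le g_B\le Ch_1$. Then $|g|\ge g_B/2$ within distance $cg_B$ of the maximum. By T1, for fixed $k$,
$$\int_B|g|^{k+1}dP_N\ge c\,g_B^{k+d+1}.$$

**T3 (Mean discrepancy).** Let $\mathbb G_q$ be a centered Poisson process of intensity $Nq$, divided by $N$, with $q\le C$. Let $B$ be a box with sides of order $\ell\ge\varepsilon$. Over $C$-Lipschitz $g$ with $|g|\le C\ell$,
$$E\sup_g|\mathbb G_q(g\mathbf 1_B)|\le C\varepsilon|B| .$$
Indeed, in a dyadic decomposition scale $t$ contributes $C|B|\,t(\varepsilon/t)^{d/2}$, and the remainder below scale $\varepsilon$ contributes $C\varepsilon|B|$.

**T4 (Change of intensity).** Suppose $q\le(1+F)q'$ with $F\ge0$. For any deterministic class of functions $g$ and any deterministic functional $D$,
$$E\sup_g\{\mathbb G_q(g)+D(g)\}\le E\sup_g\{\mathbb G_{q'}(g)+D(g)\}+E\sup_g\mathbb G_{q'}(Fg).$$
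By Jensen's inequality, raising $q$ to $(1+F)q'$ increases the left side. Now thin with retention probability $1/(1+F)$. The conditional mean of $(1+F)\mathbb G_{q'}$ is $\mathbb G_{(1+F)q'}$, so a second use of Jensen's inequality gives the claim.

**T5 (Averaging).** Let $\phi_\pm$ satisfy the constraints with costs $c(z)\mp\beta\cdot z$, and put $\phi=(\phi_++\phi_-)/2$. Define
$$\phi^\uparrow(y)=\min_x\{\phi(x)+c(y-x)\},$$
where $x$ ranges over the $P$-points, and over their periodic copies in the cell. Then $\phi^\uparrow$ satisfies the constraint with cost $c$, and $\phi^\uparrow\ge\phi$ with equality at the $P$-points. Since $|z+V|+|z-V|\le2|z|+|V|^2/|z|$,
$$\phi^\uparrow(y)\ge\frac{\phi_+(y+V)+\phi_-(y-V)}2+\beta\cdot V-\frac{K|V|^2}{2D_y}.$$
Here $D_y$ is the distance from $y$ to the nearest $P$-point, and $E D_y^{-1}\le C/\varepsilon$.

**T6 (Talagrand's inequality; Ledoux, 2001, Corollary 4.7).** Let $Z$ be a function of independent coordinates. Suppose that for all $x,x'$,
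$$Z(x)-Z(x')\le\sum_i\alpha_i(x)\mathbf 1_{x_i\ne x_i'},\qquad\sum_i\alpha_i(x)^2\le v .$$
Then $\Pr(|Z-\operatorname{med}Z|\ge t)\le4e^{-t^2/(4v)}$.

**T7 (Feasible directions).** Let $\phi,\psi\in\mathcal F$, and let $\theta$ be nondecreasing and 1-Lipschitz with $\theta(0)=0$. Then $\psi+\theta(\phi-\psi)\in\mathcal F$. Indeed, $t+\theta(s-t)$ lies between $s$ and $t$, is nondecreasing in both, and commutes with adding a constant to both.

## B Proofs

### B.1 Proof of Lemma 4.1

Let $\gamma=K-L$ on the cube and $\gamma=1-\kappa_0$ in the cell.

(a) Suppose $\hat\phi_f-r$ attains a maximum $\alpha>0$ at $x_0$. Use (1) with
$$\psi=\min\{\hat\phi_f,\ r+\alpha/2+\gamma\operatorname{dist}(\cdot,x_0)\}\in\mathcal F .$$
The function $\hat\phi_f-\psi$ is nonnegative and $C$-Lipschitz. It is supported in $B(x_0,C\alpha)\cap\{\hat\phi_f-r\ge\alpha/2\}$, and is at least $\alpha/4$ on $B(x_0,c\alpha)$. By T1,
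$$0\le-c\alpha^{d+2}+C\varepsilon_1(\alpha+\varepsilon_1)^d,$$
so $\alpha\le C\sqrt{\varepsilon_1}$. The minimum is treated symmetrically.

(b) By (a), the range constraint is inactive. So (1) says that $\hat\phi$ maximizes $\int\psi\,d(Q_N-\hat\phi P_N)$ subject only to $\psi(y)-\psi(x)\le c(z)$. Linear programming duality gives $\pi$. On its support, $\gamma|z|\le w(y)-w(x)$.

(c) Take $x_0\in B$ and $F(x)=e^{-|x-x_0|/(C_1h_1)}$ with $C_1$ large. By (b),
$$\gamma\int F(x)|z|\,d\pi\le\int Fw\,d(\nu-wP_N)-\int w(y)(F(y)-F(x))\,d\pi .$$
The first term is at most $\int Fw\,d\nu\le C\varepsilon_1h_1^d$, by T1. The second is at most $(e/C_1)\int F(x)|z|\,d\pi$ and can be absorbed into the left side. ∎

### B.2 Proof of Theorem 3.4

It suffices to compare $\psi=\hat\phi_f$ with $\hat\phi$. Put $g=\hat\phi-\psi$, and let $\theta$ be nondecreasing and locally Lipschitz with $\theta(0)=0$. On the support of $\pi$ we have $g(y)\ge g(x)$. Apply T7 to a small multiple of $\theta$ and use (1):
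$$\int f''(\psi)\theta(g)g\,dP_N\le\int f''(\psi)\theta(g)\,d(\hat\phi P_N-Q_N)\le C\int|\theta(g(x))|\,|z|\,d\pi .$$
The last step uses the monotonicity of $\theta(g)$ along $\pi$ and the Lipschitz continuity of $f''(\psi)$.

Let $\theta$ tend to the sign function. Lemma 4.1(c) and T1 give $\|g\|_1\lesssim\varepsilon$.

Next take $\theta(t)=t|t|^{k-1}$ and partition $\Omega$ into cubes as in T2. Then
$$\sum_{B:\,g_B\ge C\varepsilon_1}g_B^{k+d+1}\lesssim h^{d+2}\sum_Bg_B^k .$$
By Young's inequality, $\sum_Bg_B^{k+d+1}\lesssim h^{-d}\,h^{(d+2)(k+d+1)/(d+1)}$. A sufficiently large fixed $k$ gives $\|g\|_\infty\lesssim h^{1+1/(d+2)}$. ∎

### B.3 Proof of Proposition 4.2

Suppose that $\|\hat\phi-m_0\|\le\alpha$ for some deterministic $m_0\in\mathcal F$, except with probability $\delta\le N^{-10}$. We show that $\alpha$ can be halved as long as $\alpha\ge\varepsilon\log^AN$, for a suitable fixed $A$. Define
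$$Z(g)=\max\{H(\phi)-H(m_0)+\langle g,\phi-m_0\rangle:\ \phi\in\mathcal F,\ \|\phi-m_0\|\le\alpha\},$$
$$\mathcal D(g)=E[Z(g)+Z(-g)-2Z(0)] .$$
Bisect the unit cube repeatedly, cycling through the coordinates. *Level $\ell$* is a generation of boxes with sides of order $\ell$. Its Haar space consists of the functions that take opposite constant values on the two halves of each box.

**Step 1: concentration.** Divide the domain into about $N$ cubes with side of order $\varepsilon$. Empty every cube that contains more than $\log N$ points. W.o.p. this changes nothing.

If $\phi$ is the maximizer, altering the data in one cube lowers its objective by at most $CN^{-1}\log N$ times the maximum of $|\phi-m_0|$ on that cube. The squares of these bounds sum to $\tilde O(\alpha^2/N)$. By T6, for any fixed family of at most $N^{C\ell^{-d}}$ functions $g$, with $\varepsilon\le\ell\le1$, w.o.p.
$$|Z(g)-EZ(g)|\lesssim\alpha(\varepsilon/\ell)^{d/2}\le\alpha(\varepsilon/\ell)^2.\tag{5}$$

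**Step 2: fine scales.** Let $\varepsilon_1\le\ell\le Ch$, and let $g$ be in the Haar space of level $\ell$ with $\|g\|_\infty\le C\varepsilon/\ell$. We claim that
$$\mathcal D(g)\le C\frac{\ell^2}\varepsilon\|g\|^2+C\|g\|\big(\varepsilon+\alpha\sqrt{\varepsilon/\ell}\big)+CN^{-5}.\tag{6}$$

On each box $B$, with center $x_B$, let $V$ point in the direction of bisection. Choose it to vanish on the two end faces and to have derivative $-g/q(x_B)$ in that direction. Then $|V|\le C\ell|g|$, and $y\mapsto y\pm V(y)$ are bijections of $B$.

These maps turn the $Q$-sample into Poisson samples with densities $q^\pm=q\pm g+e^\pm$. The error $e^\pm$ has mean zero on each box. It is $O(|g|)$ on a slab of relative volume $O(|g|)$ around the midplane, and $O(g^2+\ell|g|)$ elsewhere. Hence
$$\|e^\pm\|\le C\|g\|\sqrt{\varepsilon/\ell},\qquad|\langle m_0,e^\pm\rangle|\le C\ell\,(\|g\|^2+\ell\|g\|).$$

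Let $Z^\pm$ be $Z(0)$ computed from the displaced samples, with maximizers $\phi_\pm$. Apply T5 with $\beta=0$ and truncate $\phi^\uparrow$ at the top of the range. The result is a competitor in $\mathcal F$ for the original data. The $P$-part of $H$ is concave, and $E\max_{\mathcal F}H\le EH(m_0)+EZ(0)+C\sqrt\delta$. Therefore
$$E[Z^++Z^-]\le2EZ(0)+C\|V\|^2/\varepsilon+|\langle m_0,e^++e^-\rangle|+CN^{-5}.$$

The objectives of $Z(\pm g)$ and $Z^\pm$ differ in two ways. One is the term $\langle e^\pm,\phi-m_0\rangle$, which is at most $\alpha\|e^\pm\|$ in size. The other is that the noise is $\mathbb G_q$ in the first and $\mathbb G_{q^\pm}$ in the second.

Apply T4, conditionally on $P_N$, with $F=C|g|$, which is constant on boxes. On each box, split $\phi-m_0$ into its mean and a remainder. By T3, the remainders cost $C\varepsilon\|g\|$. By Cauchy–Schwarz, the means cost $C\alpha\|g\|(\varepsilon/\ell)^{d/2}$. This proves (6).

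**Step 3: coarse scales.** Let $g$ be bounded, and now let $\phi_\pm$ be the maximizers for $Z(\pm g)$. Using their midpoint in $Z(0)$ gives
$$Z(g)+Z(-g)-2Z(0)\le\langle g,\phi_+-\phi_-\rangle-\tfrac14\int(\phi_+-\phi_-)^2dP_N .$$
By T1, up to a negligible error,
$$\mathcal D(g)\le C\|g\|^2+C\varepsilon_1\|g\|.\tag{7}$$

**Step 4: iteration.** Let $(\hat\phi',Z')$ be an independent copy of $(\hat\phi,Z)$. If both estimators are within $\alpha$ of $m_0$, then
$$\langle g,\hat\phi-\hat\phi'\rangle\le Z(g)-Z(0)+Z'(-g)-Z'(0).$$
By (5), w.o.p. the right side is at most $\mathcal D(g)+\tilde O(\alpha\varepsilon^2/\ell^2)$. This holds simultaneously for all $g$ bounded by $C$ that are constant on the half-boxes of level $\ell$. To see this, round their values to $N^{-2}\mathbb Z$, at cost $O(N^{-2})$.

Let $\Pi_\ell$ be the Haar projection, so $\|\Pi_\ell(\hat\phi-\hat\phi')\|_\infty\le C\ell$. In (6) take $g=c\,\varepsilon\ell^{-2}\Pi_\ell(\hat\phi-\hat\phi')$ with $c$ small. This gives
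$$\|\Pi_\ell(\hat\phi-\hat\phi')\|\le C\alpha\sqrt{\varepsilon/\ell}+\tilde O(\sqrt{\alpha\varepsilon}).$$
In (7) take $g$ to be a small multiple of the box averages of $\hat\phi-\hat\phi'$ at level $h$. These averages then have norm $\tilde O(\sqrt{\alpha\varepsilon})$. Scales below $\varepsilon_1$ contribute $C\varepsilon_1$. Summing over levels,
$$\|\hat\phi-\hat\phi'\|\le C\alpha/\sqrt{\log N}+\tilde O(\sqrt{\alpha\varepsilon})\le\alpha/2 .$$

Fixing a suitable value of $\hat\phi'$ gives a new center, with radius $\alpha/2$ and failure probability at most $2\delta$ plus a negligible term. Start from $\alpha=C$ and $\delta=0$. After at most $\log_2N$ steps, $\alpha\lesssim\varepsilon$ and $\delta$ is still negligible. ∎

### B.4 Proof of Theorem 3.5

Couple the fixed-size and Poisson samples so that they differ in $\tilde O(\sqrt N)$ points w.o.p. Let $g$ be the difference of the two Pearson estimators. Adding their inequalities (1) gives $\int g^2dP_N\lesssim N^{-1/2}\le\varepsilon^2$. By T1, w.o.p.,
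$$\|g\|\lesssim\varepsilon.\tag{8}$$
Now apply Proposition 4.2 and Theorem 3.4. ∎

### B.5 Proof of Lemma 4.3

Select $(v,\pi)$ after an independent uniform translation of the torus, so that they are stationary jointly with the data. If Lemma 4.1(a) fails, set $v=0$ and $\pi=0$.

(a) Radial symmetry comes from $O$. Concavity holds because the objective is concave and the constraint is jointly convex in $(v,\zeta)$. The bounds follow from the competitor $v=0$ and T3.

Write the objective as $\mathbb G_u(v)-u\,\mathbb G'_1(v)-\frac12\int v^2dP_n$, where $\mathbb G_1'=P_n-dx$. Then T3 and T4, with constant $F$, give the Lipschitz bound in $u$.

(b) Given $O$, the function $Ev$ is constant. Equality of the masses of the marginals of $\pi$ gives $\int v\,dP_n=\tilde O(n^{-1/2})$. Hence $|\int v\,dx|\lesssim n^{-1/d}$ by T1. Proposition 4.2 now bounds $E\|v\|^2$, and Lemma 4.1(b) with T1 bounds $E\int|z|^2d\pi$.

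If $v'$ is admissible for $\zeta'$, its objective equals
$$\int(v'(y)-v'(x))\,d\pi+\int\big(vv'-\tfrac12v'^2\big)dP_n\le\int(|z|-\zeta'\cdot z)\,d\pi+\tfrac12\int v^2dP_n .$$
Equality holds at $(v',\zeta')=(v,\zeta)$. Taking expectations gives the stated inequality. With (a), it implies $|j_n|\le C$.

(c) Translate the whole $Q$-sample by $\pm V$, where $V=cn^{-1/d}\beta$. This preserves the law of the data. Apply T5 to the optimizers for $\zeta\pm\beta$ on the two translated samples. By Lemma 4.1(a), the lower bound in T5 survives truncation at the top of the range. The expected gain is at least
$$u\,(\beta\cdot V-Cn^{1/d}|V|^2)\ge c'n^{-1/d}|\beta|^2 .$$

(d) Fix $n$, and choose $\delta=\delta_n\to0$ with $\|v\|_\infty\le\delta^2$. Let $N\to\infty$. Fill all but $o(1)$ of the $N$-cell with disjoint aligned cubes of side $s=(n/N)^{1/d}$.

Regard each cube as a rescaled $n$-cell, and use the function $(1-C\delta)\,\chi\,s\,v(\cdot/s)$ on it. Here $\chi$ rises linearly from $0$ on the boundary of the cube to $1$ at distance $\delta s$. The resulting function is admissible.

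By stationarity, its expected linear term is at least $N^{-1/d}(\sigma_n-o_n(1)-o_N(1))$. Its quadratic term is $O(s^2)=o(N^{-1/d})$. Thus $\liminf_N\sigma_N\ge\limsup_n\sigma_n$. By (a), the convergence is locally uniform. ∎

### B.6 Proof of Proposition 4.4

**Step 1: local cells.** For each $i\in I$, thin the two samples in $B_i$ to intensities $N\rho_i$ and $Nu_i\rho_i$, using fresh randomness. Complete them with independent points to Poisson samples on a randomly oriented torus of side $\ell_i=(n/(N\rho_i))^{1/d}$ containing $B_i$. Denote their empirical measures, with mass $1/N$ per point, by $P^i$ and $Q^i$.

Solve the rescaled cell problem with parameters $(u_i,\xi_i/K)$. Let $v_i$ and $\pi_i$ be its solution and plan, transferred to this torus and extended periodically. Put
$$U_i=K\ell_iv_i,\qquad\nu_i=Q^i-(u_i+v_i)P^i .$$
Lemmas 4.1 and 4.3 and stationarity give the following facts.

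- $|\xi_i+\nabla U_i|\le K$.
- On the support of $\pi_i$, $U_i(y)-U_i(x)=K|z|-\xi_i\cdot z$ and $|z|=o(\tau)$.
- $EU_i(x)^2\lesssim\varepsilon^2$, $\ Ev_i(x)^2\lesssim(\varepsilon/\tau)^2$ and $E\int_{\{x\in B_i\}}|z|^2d\pi_i\lesssim\varepsilon^2\tau^d$.
- $E\nu_i=0$, and the mean of $\int z\,d\pi_i$ per unit volume is $J_i$.

Let $e_i$ be the mean of $\int(K|z|-\xi_i\cdot z)\,d\pi_i$ per unit volume.

Put $\Xi=|\hat\phi-m|+\sum_{j\in I}\chi_j|U_j|$. We claim that
$$E\int\chi_i\,\Xi\,d|\nu-\nu_i|\lesssim\tau^d(s_i+\varepsilon)(\omega+\varepsilon/\tau).\tag{9}$$
On $B_i$, the measure $\nu-\nu_i$ consists of $(u_i+v_i-r)P^i$ and the discarded points. Cauchy–Schwarz and T1 handle the first part. Given the samples and all other cells, each point is discarded with probability at most $C\omega$. This handles every term of $\Xi$ except the one containing $U_i$. That term is independent of the discarded points, whose intensity is at most $C\omega N$. So (9) holds.

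**Step 2: the competitor.** Let $A=C\log^2N$, $\lambda=1-C\eta$ and $G(t)=t/(1+A|t|/\tau)$. Then
$$|G|\le\tau/A,\qquad0\le G'\le1-A|G|/\tau,\qquad|G(t)-t|\le At^2/\tau .$$
Define
$$\tilde\phi=R+\lambda\sum_{i\in I}\chi_iG(U_i),\qquad t_i=\lambda\chi_iG'(U_i).$$
Almost everywhere,
$$|\nabla\tilde\phi|\le K+\eta-(K-L')\Big(1-\sum t_i\Big)+\lambda\sum|G(U_i)|\,|\nabla\chi_i| ,$$
$$1-\sum t_i\ge1-\lambda+\frac{\lambda A}\tau\sum\chi_i|G(U_i)| .$$
By (4), large constants in $A$ and $\lambda$ give $|\nabla\tilde\phi|\le K$. The stated bounds on $\tilde\phi-R$ follow from those on $G$ and $U_i$. In particular $\tilde\phi\in\mathcal F$ for large $N$.

Consider $\lambda E\int F\chi_iG(U_i)\,d\nu$. Replace in turn $\lambda F$ by $F_i$, $G(U_i)$ by $U_i$, and $\nu$ by $\nu_i$. Divided by $F_i$, the errors are $\tilde O(\tau^d\eta\varepsilon)$, $\tilde O(\tau^d\varepsilon^2/\tau)$ and the bound (9). Stationarity gives $E\int\chi_iU_i\,d\nu_i=e_i\int\chi_i$. Hence
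$$E\int F(\tilde\phi-R)\,d\nu=\sum_{i\in I}F_ie_i\int\chi_i+\tilde O(\mathcal E).\tag{10}$$

**Step 3: the dual bound.** By T7, $\psi=\tilde\phi+\theta(\hat\phi-\tilde\phi)$ belongs to $\mathcal F$. Put $\Phi=\psi-R$ and $\bar g=\theta(m-R)$. Then $\bar g$ is deterministic, $|\Phi|+|\bar g|\lesssim h$, and $|\Phi-\bar g|\le2\Xi$.

Let $i\in I$. Since $E(\nu-\nu_i)=0$ on $B_i$, replacing $\nu$ by $\nu_i$ in $E\int\chi_i\Phi\,d\nu$ costs at most twice the bound (9). Next,
$$\int\chi_i\Phi\,d\nu_i=\int\chi_i(y)(\Phi(y)-\Phi(x))\,d\pi_i+\int\Phi(x)(\chi_i(y)-\chi_i(x))\,d\pi_i .$$
On $B_i$ we have $\Phi(y)-\Phi(x)\le K|z|-\xi_i\cdot z+\eta|z|$. So the first term has mean at most $e_i\int\chi_i+\tilde O(\tau^d\eta\varepsilon)$.

In the second term, replacing $\Phi$ by $\bar g$ costs $\tilde O(\tau^d(s_i+\varepsilon)\varepsilon/\tau)$ by Cauchy–Schwarz. Stationarity and Taylor's formula for $\chi_i$ then give the mean
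$$\int\bar g\,\nabla\chi_i\cdot J_i\,dx+\tilde O(\tau^dh\varepsilon^2/\tau^2),$$
and $h\varepsilon^2/\tau^2\le\eta\varepsilon$.

Let $i\notin I$. Subtract from $\Phi$ its value at a point of $\Omega\cap\operatorname{supp}\chi_i$. By T1, the difference contributes $\tilde O(\varepsilon\tau^d)$ to $\int\chi_i\Phi\,d\nu$. The subtracted value contributes at most $\tilde O(h)\,E|\int\chi_i\,d\nu|\lesssim h\tau^d(\varepsilon/\tau)^2\le\varepsilon\tau^d$.

Multiply by $F_i$, sum over $i$, and subtract (10). ∎

### B.7 Proof of Proposition 4.5

Restrict $K$ to a compact interval $[K_1,K_2]\subset(L,\infty)$. Put $\kappa_0=L/K_1$ and $t_0=(1-\kappa_0)/3$. Apply Proposition 4.4 with
$$\tau=h,\quad\eta=\omega=Ch,\quad R=r,\quad F_i=1,\quad\theta(t)=t,$$
$$u_i=r(x_i),\quad\xi_i=\nabla r(x_i),\quad\rho_i=(1-C'h)\rho(x_i),\quad I=\{i:B_i\subset\Omega\}.$$
By Proposition 4.2, $\mathcal E\lesssim h^3$. Inequality (1) with $\psi=\tilde\phi$ gives
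$$\tfrac12\int w^2dP_N\le\int(\hat\phi-\tilde\phi)\,d\nu+\tfrac12\int(\tilde\phi-r)^2dP_N .$$
Use T1 and $\|m-r\|^2\le E\|w\|^2$ to obtain
$$E\|w\|^2\lesssim h^3+\Big\|\sum_{i\in I}\nabla\chi_i\cdot J_i\Big\|^2.\tag{11}$$

For $|\zeta|=\kappa\le\kappa_0$ define
$$M_n(u,\kappa)=1+\sup_{|e|=1,\ 1/n\le t\le t_0}\frac{2\sigma_n(u,\zeta)-\sigma_n(u,\zeta+te)-\sigma_n(u,\zeta-te)}{t^2}.$$
Let $j=j_n(u,\zeta)$, and let $j'$ be the flux at parameters within $Ch$ of $(u,\zeta)$. By Lemma 4.3(a,b),
$$\sigma_n(u,\zeta+te)\le\sigma_n(u,\zeta)-t\,j'\cdot e+Ch,\qquad\sigma_n(u,\zeta-te)\le\sigma_n(u,\zeta)+t\,j\cdot e+Ch .$$
Adding these gives $|j-j'|\le M_nt+Ch/t$. If $hM_n\le1$, take $t=\sqrt{h/M_n}$ to get $|j-j'|^2\le ChM_n$. If $hM_n>1$, the same bound follows from $|j|,|j'|\le C$.

Within $Ch$ of the boundary, the sum in (11) is $O(h)$. Elsewhere $\sum_{i\in I}\nabla\chi_i=0$, so the sum involves only differences of neighboring $J_i$. Choose the translate of the grid for which the Riemann sum of $M_n$ is at most its average over all translates. Then
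$$E\|w\|^2\lesssim h^3\int_\Omega M_n\big(r(x),|\nabla r(x)|/K\big)\,dx.\tag{12}$$

Write $\sigma_n(u,\zeta)=s(|\zeta|)$ with $s$ even and concave. On $[-\kappa_0-2t_0,\kappa_0+2t_0]$, we have $|s'|\le C$ and the measure $\mu=-s''$ has mass at most $C$. Also
$$0\le|\zeta+te|+|\zeta-te|-2\kappa\le\min(t^2/\kappa,\,2t).$$
Expanding $s$ at $\kappa$ therefore gives
$$M_n(u,\kappa)\le\frac C{\max(\kappa,1/n)}+C\sum_{\substack{t\text{ dyadic}\\1/n\le t\le2t_0}}\frac{\mu([\kappa-t,\kappa+t])}t .$$
Thus $\int_0^{\kappa_0}M_n(u,\kappa)\,d\kappa\le C\log n$.

Substitute $\kappa=|\nabla r(x)|/K$. The integral in (12), integrated over $K\in[K_1,K_2]$, is at most $C\log n\int_\Omega|\nabla r|^{-1}$. Recall that $n=2^k$, and sum over $k$ with weights $k^{-3}$. For almost every $K$, the integral in (12) is then at most $C_K\log^3n$ for all such $n$. ∎

### B.8 Proof of Proposition 4.6

Set
$$\tau=h^{9/8},\quad\eta_0=h^{1/16},\quad\delta=\frac1{16(d+1)},\quad T=h^{1-\delta},\quad T'=T\log^2N,$$
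and take $n$ as in Section 4.3. Let $\tilde\sigma$ be the convolution of $\sigma_n$, in $\zeta$, with a smooth radial probability density at scale $\eta_0$ that has compact support.

Apply Lemma 4.3, using increments of size $1/N$ in (b) and (c). On compact subsets of the open unit ball, $\tilde\sigma$ is radial, converges uniformly to $\sigma$, and satisfies
$$|\nabla\tilde\sigma|\le C,\qquad-C/\eta_0\le\nabla^2\tilde\sigma\le-c .$$
If $\zeta$ is perturbed by a random vector with the smoothing density, the mean of $j_n$ is $-\nabla\tilde\sigma(u,\zeta)+O(1/(N\eta_0))$.

**Step 1: the profile.** Suppose $x_0$ is within $T'$ of exactly one face. Let this face be $\{x^1=0\}$, where $x^1$ is the first coordinate, and let $x'$ be the projection of $x_0$ onto it. Put
$$u=r(x'),\quad\xi=\nabla r(x'),\quad\rho_0=(1-CT')\rho(x'),\quad S=K\rho_0^{1-1/d}\tilde\sigma(u,\cdot/K).$$
Assume $\xi^1\ge0$. In the other case, the signs of $W$ and $s$ below are reversed.

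For $0\le s\le\xi^1$ let $\Gamma(s)=S(\xi-s\mathbf e_1)-S(\xi)$. Then $\Gamma''\le-c$, and $\Gamma'(\xi^1)=0$ by radial symmetry. Let
$$\Lambda(\mu)=\max_{0\le s\le\xi^1}\{\Gamma(s)-\mu s\},$$
with maximizer $s(\mu)$. The function $s(\mu)$ is $C$-Lipschitz and $\Lambda'=-s$. Moreover, $\Lambda$ vanishes exactly for $\mu\ge\mu_*:=\Gamma'(0)$, and $\Gamma'(s(\mu))=\mu$ on $[0,\mu_*]$.

Solve
$$\mu'(t)=\sqrt{2\rho_0\Lambda(\mu(t))},\qquad\mu(0)=0,\qquad W=\mu'/\rho_0 .$$
Then $\mu(t)$ increases to $\mu_*\le C$, $W'=-s(\mu)$ and $|W''|\le C$. Since $W$ is bounded and nonincreasing with bounded integral, $0\le W(t)\le C/(1+t)$. Also
$$\int_0^\infty W^p\rho_0\,dt=\int_0^\infty(2\Lambda(\mu)/\rho_0)^{(p-1)/2}d\mu .$$

Set $\Psi(x_0)=hW(x_0^1/h)$ at such points, and $\Psi=0$ elsewhere. This gives (a). Since $\Lambda\to\Lambda_{x'}$ uniformly and the tails of $W^p$ are uniformly integrable, it also gives (b).

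Define the vector fields
$$\xi(x)=\xi+W'(x^1/h)\mathbf e_1,\qquad J(x)=-\varepsilon\nabla S(\xi(x)).$$
The field $J$ depends only on $x^1$, and $J^1=\varepsilon\mu(x^1/h)$. Hence
$$\operatorname{div}J=\rho_0hW(x^1/h),\qquad J^1|_{x^1=0}=0,\qquad|J|\le C\varepsilon,\qquad|\nabla J|\le\frac{C\varepsilon}{\eta_0h}.\tag{13}$$
If $x_0$ is farther than $T'$ from every face, take instead $x'=x_0$ and $W=0$, so that $J$ is constant.

**Step 2: a weighted inequality.** Exclude the points $x_0$ that are within $T'$ of two faces. Exclude also those that violate
$$E\int e^{-|x-x_0|/T}(\hat\phi-m)^2dx\le h^{5/2}T^d.\tag{14}$$
By Proposition 4.2 and Markov's inequality, the excluded set has measure $\lesssim h^{3/2}$.

Let $R=r+\vartheta\,hW(x^1/h)$, where $\vartheta$ is a smooth cutoff equal to $1$ on $B(x_0,T')$ and supported in $B(x_0,2T')$. Then $|\nabla R|\le L+o(1)$. Apply Proposition 4.4 with
$$I=\{i:B_i\subset\Omega\cap B(x_0,T')\},\qquad F_i=e^{-|x_i-x_0|/T},\qquad\rho_i=\rho_0,\qquad u_i=u .$$
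Take $\xi_i/K$ to be $\xi(x_i)/K$ plus an independent vector with the smoothing density. The hypotheses hold with $\omega=CT'$ and $\eta=C\eta_0$. By (14), $\mathcal E\lesssim\varepsilon\eta_0T^d$. We also have $|\nabla F|\le CF/T$, and $F$ is negligible outside $B(x_0,T'/2)$.

Write $\Delta=\hat\phi-\tilde\phi$, $g=\theta(\Delta)$ and $\bar g=\theta(m-R)$. By (13), $|J_i-J|\le C\varepsilon\eta_0$ on $B_i$. The indices outside $I$ have total weight $\sum F_i\tau^d\lesssim\tau T^{d-1}$. Since $\bar g$ is $C$-Lipschitz, two integrations by parts give
$$\int\bar g\operatorname{div}\sum_{i\in I}F_i\chi_iJ_i=-\int F\,\nabla\bar g\cdot J+\tilde O(\varepsilon\eta_0T^d)=\int F\bar g\,(R-r)\rho_0+\int\bar g\,\nabla F\cdot J+\tilde O(\varepsilon\eta_0T^d).\tag{15}$$
The boundary term vanishes on the nearby face by (13), and is negligible on the others.

Along the plan $\pi$ of $\hat\phi$ we have $g(y)\ge g(x)$. Therefore
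$$\int Fg\,d(\nu-wP_N)\ge-\int|g(x)|\,|F(y)-F(x)|\,d\pi .$$
Substitute $w=\Delta+(\tilde\phi-R)+(R-r)$ and take expectations. By T1, (14) and the bound on $\tilde\phi-R$,
$$E\int Fg\,(\tilde\phi-r)\,dP_N=\int F\bar g\,(R-r)\rho_0+\tilde O(\varepsilon\eta_0T^d).$$
This cancels the first term on the right of (15). In the second term of (15), we may bound $|\bar g|$ by $E|g|$ with an error of the same order.

Partition $\Omega$ into cubes $B$ as in T2, and put $F_B=\max_BF$. Proposition 4.4 and Lemma 4.1(c) now yield
$$E\int F\,\theta(\Delta)\Delta\,dP_N\lesssim\frac{\varepsilon h^d}T\,E\sum_BF_B\max_B|\theta(\Delta)|+\varepsilon\eta_0T^d.\tag{16}$$

**Step 3: a pointwise bound.** W.o.p., $\|\Delta\|_\infty\le h_2:=Ch_1$. Let $k=d(d+1)$. Take $\theta(t)=k^{-1}t|t/h_2|^{k-1}$ on $[-h_2,h_2]$, extended by constants. Put $a_B=\max_B|\Delta|/h_2$.

Apply T2 to the left side of (16) and divide by $h^{d+2}$. The cubes to which T2 does not apply have $a_B\lesssim h$. We get
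$$E\sum_BF_B\,a_B^{(d+1)^2}\lesssim\frac hT\,E\sum_BF_B\,a_B^{d(d+1)}+\eta_0(T/h)^d .$$
Since $\sum_BF_B\lesssim(T/h)^d$, Young's inequality bounds the left side by
$$\tilde O\Big((T/h)^d\big[(h/T)^{d+1}+\eta_0\big]\Big)=\tilde O(h^\delta).$$
Keep only the cube containing $x_0$. Then $E|\Delta(x_0)|\lesssim h^{1+\delta_0}$. Finally, $|\tilde\phi-R|\le\tau$ and $R(x_0)=r(x_0)+\Psi(x_0)$, which proves (c). ∎

### B.9 Proof of Theorem 3.3

**The constant.** Since $\sigma$ is locally Lipschitz, $\Lambda_x$ is bounded and vanishes for $\mu\ge C$. So $\mathcal C_p<\infty$. Lemma 4.3(c) and radial symmetry give $\Lambda_x(0)\ge c|\partial_{\mathbf n}r(x)|^2$, which proves the positivity claim.

Note that $N^{-(p+1)/(2pd)}=h^{1+1/p}$. Let $m$ be the mean of the Poisson Pearson estimator.

**Lower bound.** Fix $A$ and let $\Omega_A=\{\operatorname{dist}(x,\partial\Omega)\le Ah\}$. Combine the uniform bound in Theorem 3.4 with (8), Lemma 4.1(a), and Propositions 4.2 and 4.6(c). For $p<2$, use also Hölder's inequality on $\Omega_A$. This gives
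$$E\int_{\Omega_A}|\hat\phi_f-r-\Psi|^p\,dP=o(h^{p+1}).$$
By Proposition 4.6(a), $\int_{\Omega\setminus\Omega_A}|\Psi|^pdP\le CA^{1-p}h^{p+1}$. Apply Proposition 4.6(b) and let $A\to\infty$.

**Exact limit.** Let $p\ge2$. Interpolating the two bounds of Theorem 3.4, and using (8), Proposition 4.2 and Lemma 4.1(a), we obtain
$$E\|\hat\phi_f-m\|_p^p\lesssim h^{p+1+(p-1)/(d+2)}+h^{p+2}.\tag{17}$$
For $p=2$, this and Proposition 4.5 give the mean squared error bound.

For $p>2$ and $K$ as in Proposition 4.5, Proposition 4.6 gives
$$\|m-r-\Psi\|_p^p\lesssim h^{(1+\delta_0)(p-2)}\big(\|m-r\|^2+\|\Psi\|^2\big)+h^{p+3/2}\lesssim h^{p+1+\delta_0(p-2)}+h^{p+3/2}.$$
For arbitrary $K>L$, Proposition 4.6(c) alone gives the bound $\tilde O(h^{p(1+\delta_0)}+h^{p+3/2})$, which is $o(h^{p+1})$ when $p\delta_0>1$.

In either case, (17) yields $E\|\hat\phi_f-r-\Psi\|_p=o(h^{1+1/p})$. Now (3) follows from Proposition 4.6(b). ∎
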